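# Undecidable Stopping Games for Brownian Motion and Lévy Processes

Claude

*Autonomous unpublished manuscript*

Peskir's duality principle solves optimal stopping games for linear Brownian motion by a local algorithm for the shortest path between two graphs. We show that no algorithm can decide when to stop in dimension three. For Brownian motion in a slab, with rational piecewise linear obstacles that are periodic outside a bounded set, the sets of natural numbers at which the stopping region meets an axis are exactly the complements of the recursively enumerable sets. Every such set also arises from the contact set of a least-area graph between two such obstacles. On the line, the stopping decision for eventually periodic obstacles becomes undecidable when suitable bounded jumps of arbitrarily small rate are added to Brownian motion. With one player it is undecidable for the discounted simple random walk on $\mathbb Z^3$, the gain being a sum of a periodic function, a function periodic along a line, and a function of finite support.

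*Mathematics Subject Classification.* Primary 60G40, 03D35. Secondary 35R35, 49Q05, 60J65, 91A15.

*Key words and phrases:* Optimal stopping game, double obstacle problem, least area, semiharmonic characterisation, Lévy process, halting problem.

## 1. Introduction

This paper establishes a limit to the exact solution of optimal stopping games. The algorithm that the *duality principle* of [16] provides for linear Brownian motion has no counterpart in three dimensions, and none on the line once suitable jumps are present. In both cases the Nash equilibrium can carry out an arbitrary computation.

Let $X$ be a strong Markov process and let $G\le H$ be bounded continuous functions. One player selects a stopping time $\tau$ in order to maximise

$$\mathsf M_x(\tau,\sigma)=\mathsf E_x\big[G(X_\tau)\,I(\tau\le\sigma,\ \tau<\infty)+H(X_\sigma)\,I(\sigma<\tau)\big] \tag{1.1}$$

and the other selects $\sigma$ in order to minimise it. Write $V$ for the value. Immediate stopping at $p$ is optimal for the maximiser precisely when

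$$V(p)=G(p). \tag{1.2}$$

For Brownian motion on an interval, the value of the one-player problem is the concave envelope of $G$ [5]. This description extends to diffusions [4] and to games [7]. Peskir [16] proved that the value of the game is a Legendre biconjugate of either obstacle in the presence of the other, and that its graph is the shortest path between them. His algorithm can be applied at any single point. For rational piecewise linear obstacles, (1.2) is therefore settled by finitely many rational operations.

Lévy processes and higher dimensions are left in [16] for further study. Recent work includes the iterated harmonic envelopes of Moriarty [15] and the dual algorithm of Egami and Koike [6], both for one player. Our question is whether the conclusion of the one-dimensional theory, a finite procedure deciding (1.2), can survive by any method. We prove three results.

(i) For Brownian motion in a three-dimensional slab, with rational piecewise linear obstacles that are periodic outside a bounded set, we determine all sets of the form $\{k\in\mathbb N:V(k,0,0)=G(k,0,0)\}$. They are the complements of the recursively enumerable sets (Theorem 4.1). In particular, there is *one fixed game* for which no algorithm decides (1.2) from $p$. Each of these sets also occurs for the graph of *least area*, which is the other natural extension of the shortest path.

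(ii) On the line, (1.2) is undecidable for eventually periodic rational piecewise linear obstacles when $X$ is Brownian motion plus a certain compound Poisson process with finitely many jump sizes. The jump rate may be arbitrarily small (Theorem 5.1).

(iii) For the discounted simple random walk on $\mathbb Z^3$, (1.2) is undecidable even without the minimiser. The rational gain is periodic apart from a periodic perturbation along a line and a finite perturbation (Theorem 6.1).

In each case the obstacles are specified by finitely many rational numbers. The results concern the exact decision (1.2), and they do not prevent numerical approximation of $V$.

The closest earlier work known to us is Cairns's theorem [2] that halting problems for three-dimensional abelian sandpiles, with periodic plus finite data, are undecidable. It builds on the circuits of Moore and Nilsson [14]. A sandpile solves an obstacle problem *in integers*, and integrality supplies the logic. Other precedents are Turing complete Euler flows [3], undecidability for partially observed decision processes [12], and number-theoretic hardness for decision processes with a counter [17]. We know of no earlier undecidability result of this kind for fully observed optimal stopping or for the classical double obstacle problem.

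The difficulty is that our problems are convex, order preserving and real valued. Signals decay exponentially, and for a reversible process they also travel backwards. The main idea, developed in Sections 3 and 4, is to look for the value in the form

$$V(x)=u(x)-u(x-a) \tag{1.3}$$

where $u\ge0$ is supported in a periodic system of pipes. The two terms block each other where the pipes meet their translates. Being exact translates, they decay in exactly the same way, so neither can overwhelm the other as the computation proceeds.

## 2. Taut functions

This section collects the standard facts used to identify the value.

1\. Suppose that $X$ reaches $\{G=H\}$ almost surely. Let $F$ be continuous with $G\le F\le H$, and let $\tau_*$ and $\sigma_*$ be the entry times into $\{F=G\}$ and $\{F=H\}$. If $F(X_{t\wedge\sigma_*})$ is a supermartingale and $F(X_{t\wedge\tau_*})$ is a submartingale, then optional sampling gives

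$$\mathsf M_x(\tau,\sigma_*)\le F(x)\le \mathsf M_x(\tau_*,\sigma) \tag{2.1}$$

for all $\tau$ and $\sigma$. Hence $F=V$ and $(\tau_*,\sigma_*)$ is a Nash equilibrium. This is the elementary half of the semiharmonic characterisation in [16, Section 2].

2\. Let $\Phi(\xi)$ stand for either $|\xi|^2/2$ or $\sqrt{1+|\xi|^2}$ on $\mathbb R^3$. By solutions, subsolutions and supersolutions we mean Lipschitz weak ones for

$$\operatorname{div}\big(\nabla\Phi(\nabla F)\big)=0. \tag{2.2}$$

The comparison principle holds, and the minimum of two solutions is a supersolution. A solution vanishing on a flat face extends across it by odd reflection. A nonnegative function that is a subsolution wherever it is positive is a subsolution.

If $|\nabla F|\le1$, then (2.2) reads $\operatorname{div}(c\nabla F)=0$ with $2^{-1/2}\le c\le1$. We use the following facts about linear uniformly elliptic equations in divergence form. Their constants depend on the operator only through its ellipticity.

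**(E1)** Harnack's inequality holds for nonnegative solutions, and the strong minimum principle holds for supersolutions [8, Theorems 8.18-8.20].

**(E2)** There is $\theta<1$ with the following property. If a subsolution $F\ge0$ in $B(x,4r)$ vanishes on half of $B(x,r)$, then $F(x)\le\theta\sup_{B(x,4r)}F$. This follows from [8, Theorem 8.18].

**(E3)** If a solution $F\ge0$ in $(-2,2)\times(-\frac12,\frac12)^2$ vanishes on the four long faces, then $F\le CF(0)$ on the section $x_1=0$ (the Carleson estimate of [1]).

By (E2), a bounded nonnegative subsolution on $\mathbb R^3$ that vanishes outside a slab is zero.

3\. Call a Lipschitz function $F$ with $G\le F\le H$ *taut* if it is a supersolution in $\{F<H\}$ and a subsolution in $\{F>G\}$.

**Lemma 2.1.** *Let $G\le H$ be bounded $\ell$-Lipschitz functions on $\mathbb R^3$ that vanish outside a slab. There is exactly one taut function, and it is $\ell$-Lipschitz. For quadratic $\Phi$ it is the value of the Brownian game. For the other $\Phi$ it is the unique Lipschitz function between $G$ and $H$ whose graph has least area under compactly supported Lipschitz variations between $G$ and $H$.*

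**Proof.** Modify $\Phi$ for $|\xi|>\ell$ so that it is uniformly convex with quadratic growth. Truncate the obstacles by $\pm\ell(n-|x|)^+$ and minimise $\int(\Phi(\nabla F)-\Phi(0))$ between them (see [11]). Comparing the minimiser $F_n$ with $F_n(\cdot+y)+\ell|y|$ shows that it is $\ell$-Lipschitz. Locally uniform limits of equi-Lipschitz supersolutions are supersolutions, and likewise for subsolutions. Thus a limit point of $F_n$ is taut.

Let $F_1,F_2$ be taut. On $\{F_1>F_2\}$ the first is a subsolution and the second a supersolution. Hence $(F_1-F_2)^+$ is a bounded subsolution of a linear uniformly elliptic equation, and so it vanishes.

The assertion about the game follows from (2.1). A local minimiser is taut by the first variation. Conversely, let $F$ be taut and let $F'$ be a competitor. Testing with $(F'-F-\varepsilon)^+$ and $(F-F'-\varepsilon)^+$ and letting $\varepsilon\downarrow0$ gives $\int\nabla\Phi(\nabla F)\cdot\nabla(F'-F)\ge0$. Minimality follows by convexity. $\square$

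## 3. Periodic networks

In this section we convert a computation into a periodic open subset of $\mathbb R^3$.

1\. *Walkers.* A walker moves on a set of nodes $\mathbb Z^2\times Q$, where $Q$ is finite. Each node $v$ has two successors $s_0(v),s_1(v)$ and a finite set of nodes $\mathcal B(v)$, and these data commute with translations. The starting node $v_0$ is not a successor of any node. The *run* is defined by

$$v_{n+1}=s_{i_n}(v_n),\qquad i_n=I\big(\mathcal B(v_n)\cap\{v_0,\dots,v_{n-1}\}\ne\emptyset\big). \tag{3.1}$$

It is *proper* if the $v_n$ are distinct and $v_m\notin\mathcal B(v_n)$ whenever $m\ge n$.

**Lemma 3.1.** *For every recursively enumerable $\mathcal R\subseteq\mathbb N$ there are a walker with a proper run and a state $q_*\in Q$ such that, for $k\in\mathbb N$, the node $(k,0,q_*)$ is visited if and only if $k\in\mathcal R$.*

**Proof.** Take a Turing machine that runs forever on a one-sided, initially blank tape. Let it enter a reporting state on cell $k$ exactly once if $k\in\mathcal R$, and never otherwise. Simulate it by sweeps of alternating direction, with the head position and cell $0$ marked on the tape. Sweep $n$ passes over cells $0,\dots,n$ and performs at most one step of the machine.

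The walker handles cell $i$ of sweep $n$ at nodes over $(i,n)$, keeping the finite control in $Q$. For each symbol in turn, it asks whether a node recording that symbol over $(i,n-1)$ has been visited. If none has, then $i=n$ and the cell is blank. It then visits a node recording the new symbol and moves on.

To report $k$, the walker visits a departure node and descends column $k$ through a separate family of nodes. It stops when no symbol is recorded below it, which happens at $(k,k)$. There it visits $q_*$, which is a single state, so the control is saved in the departure node. It climbs back through another family of nodes until it finds the visited departure node, reads the control from it, and resumes.

This excursion occurs at most once in each column, so no node is repeated. Every question concerns nodes that are visited earlier or never. The change of coordinates $(i,n)\mapsto(i,n-i)$ completes the proof. $\square$

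2\. *Circuits.* Associate with each node $v$ three vertices $v,v^0,v^1$. Join $v$ to $v^0$ by a *test edge*, $v$ to $v^1$ by a *bypass*, and $v^i$ to $s_i(v)$ by an *exit edge*. On the edges mark distinct points called *valves*, each controlled by one vertex:

- The test edge of $v$ has one valve controlled by each $w\in\mathcal B(v)$.
- The bypass of $v$ has one valve, controlled by $v^0$.
- The exit edge of $v^i$ has one valve controlled by each $w^j\ne v^i$ with $s_j(w)=s_i(v)$.

The valves divide the edges into *segments*. For a proper run, call the vertices of the path

$$v_0,\ v_0^{i_0},\ v_1,\ v_1^{i_1},\ \dots \tag{3.2}$$

*active*, and call a valve *closed* if its controller is active.

**Lemma 3.2.** *After the closed valves are removed, the component of $v_0$ is a tree. It consists of the path (3.2) and of stubs, each running from some $v_n$ to a closed valve. If the stub lies on a bypass, then the controller of that valve is $v_n^0$. Otherwise the controller precedes $v_n$ in (3.2).*

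**Proof.** If $i_n=0$, then properness shows that no member of $\mathcal B(v_n)$ is active. Thus the test edge is open, while the bypass is closed by $v_n^0$. If $i_n=1$, then $v_n^0$ is inactive and the bypass is open. The test edge then has a closed valve, and all its active controllers precede $v_n$.

The exit edge from $v_n^{i_n}$ is open, since another active vertex with the same successor would cause $v_{n+1}$ to be visited twice. Every other edge entering $v_{n+1}$ is closed by $v_n^{i_n}$ and by no other vertex. Finally, no edge enters $v_0$. This accounts for all edges at active vertices. $\square$

3\. *Embedding.* By the *grid* we mean the union of the axis-parallel lines through $(1000\mathbb Z)^3$.

**Lemma 3.3.** *Let $\mathbb Z^2$ act freely, with finitely many orbits, on a graph with degrees at most four. The graph can be embedded in the grid, with vertices at lattice points, so that the action is translation by $P\mathbb Z^2\times\{0\}$ for some integer $P$. The edges may be required to leave the vertices in periodically prescribed distinct directions among $\pm e_1,\pm e_3$. Afterwards any orbit of edges can be lengthened by any multiple of $2000$ without changing the others, or by any even number if one piece of each edge may leave the grid.*

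**Proof.** Work in $(\mathbb R/\mathbb Z)^2\times\mathbb R$. Place the vertices at distinct rational points below height $0$, with short initial pieces in the prescribed directions. For each edge choose a short horizontal piece at height $0$, with vertical pieces hanging from its ends. Take all these disjoint.

Join the loose ends below height $0$ by arcs in the required homotopy classes. In dimension three, a small perturbation makes the arcs simple and disjoint. Replace them by nearby simple axis-parallel paths with rational corners, lift to $\mathbb R^3$, and dilate. To lengthen an edge, raise its top piece. $\square$

4\. *Pipes.* Periodically replace each vertex $x$ of the circuit by a finite tree $J_x$, its *junction*, so that all degrees are at most three. Include in $J_x$ a free leaf $o_x$ and two arms to each valve controlled by $x$. A valve is now a vertex of degree four. Apply Lemma 3.3, with the segments leaving each valve along $\pm e_1$ and the arms along $\pm e_3$. The junctions are fixed from now on. The segments will be lengthened within the grid in Section 4.

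Put $a=(10,10,10)$. In coordinates centred at a valve, replace the last $40$ units of its two arms by the path

$$\Gamma:\quad(0,0,40)\to(10,0,40)\to(10,10,40)\to(10,10,10) \tag{3.3}$$

and by $-\Gamma$. The arms are thereby detached from the valve and end at $\pm a$. Centre a closed unit cube at every integer point of the resulting skeleton. At the end of each arm centre a closed cube of side $5$, called a *plug*. Let $N$ be the interior of the union of all these cubes.

For a valve $p$ let $C_p=p+(-\frac52,\frac52)\times(-\frac12,\frac12)^2$. This is a piece of pipe, and $C_p\pm a$ lie in the two plugs of $p$. We have

$$N\cap(N+a)=\bigcup_p\big(C_p\cup(C_p+a)\big). \tag{3.4}$$

To see this, measure distances in the maximum norm. Any two axis-parallel lines have a coordinate that is constant on both, so the grid and its translate by $a$ are at distance $10$. It remains to translate $\Gamma$, the case of $-\Gamma$ being symmetric. The path $\Gamma+a$ stays at distance at least $10$ from the skeleton. The path $\Gamma-a$ is

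$$(-10,-10,30)\to(0,-10,30)\to(0,0,30)\to(0,0,0).$$

It stays at distance at least $10$ from every part of the skeleton except the $x_1$-axis, which it meets at the valve. This proves (3.4).

Remove $\overline{C_p}$ from $N$ for every closed valve $p$, and let $\Omega$ be the component containing $o_{v_0}$. By Lemma 3.2, $\Omega$ is a tree of cubes and plugs, which we root at $o_{v_0}$. It contains exactly the active junctions. Hence it contains the plugs of a valve if and only if that valve is closed, and (3.4) gives

$$\Omega\cap(\Omega+a)=\emptyset. \tag{3.5}$$

The set $\partial\Omega\cap N$ consists of the open end faces of the stubs.

## 4. Universality principle

Let $X$ be Brownian motion in $\mathbb R^2\times[-b,b]$, absorbed at the boundary, with $b$ rational. Call obstacles $G\le H$ *elementary* if they are continuous and piecewise linear with rational data, are equal on the boundary, and agree outside a bounded set with $\mathbb Z^2$-periodic functions of the same kind.

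**Theorem 4.1 (Universality).** *For $\mathcal S\subseteq\mathbb N$ the following are equivalent:*

*(i) $\mathbb N\setminus\mathcal S$ is recursively enumerable;*

*(ii) there are a slab and elementary obstacles for which the value of the game satisfies*

$$\mathcal S=\{k\in\mathbb N:V(k,0,0)=G(k,0,0)\}. \tag{4.1}$$

*Moreover, under (i) the obstacles can be chosen so that $G(k,0,0)=0$ for all $k$, and so that (4.1) also holds with the least-area function of Lemma 2.1 in place of $V$.*

**Proof.** Assume (i), and construct $N$ and $\Omega$ from a walker for $\mathbb N\setminus\mathcal S$. We treat both choices of $\Phi$ together, with common constants.

1\. *The obstacles.* Put $\delta=1/50$ and, using the maximum norm, define

$$g(x)=\big(\delta-|x-o_{v_0}|_\infty\big)^+,\qquad h(x)=\operatorname{dist}_\infty(x,\Omega^c),\qquad H_0(x)=\operatorname{dist}_\infty(x,N^c).$$

Then $0\le g\le h\le H_0$. Set

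$$G(x)=g(x)-H_0(x-a)\qquad\&\qquad H(x)=H_0(x)-g(x-a). \tag{4.2}$$

These functions involve only the periodic set $N$ and the bump $g$, and not the set $\Omega$. They vanish outside a slab and become elementary when space and values are divided by $P$.

Let $u$ be the taut function between $g$ and $h$. It is $1$-Lipschitz and vanishes outside $\Omega$. We will choose the lengths of the segments so that

$$F=u-u(\cdot-a) \tag{4.3}$$

is taut between $G$ and $H$. Clearly $G\le F\le H$.

2\. *Where $u$ solves the equation.* The function $u$ is a subsolution outside $\operatorname{supp}g$. The function $(u-\delta)^+$ is a subsolution everywhere, so $u\le\delta$. Thus $u$ is a supersolution in $\{h>\delta\}$, and a solution there outside $\operatorname{supp}g$. Since $u(o_{v_0})=\delta$, (E1) shows that $u>0$ on the centre lines of the active junctions.

Next let $x\in\Omega$ be at distance more than $2$ from $o_{v_0}$. Suppose that the component of $\Omega\cap(x+(-1,1)^3)$ containing $x$ is a box. We claim that

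$$u(x)<h(x). \tag{4.4}$$

We may assume that $h(x)\le\delta$. Take the foot of $x$ on the nearest face as origin, with inward coordinate $d$ and tangential coordinates $y$. On the half-ball of radius $1/2$ put

$$\psi=4\delta\big(|y|^2+10(d-d^2)\big).$$

Here $|\nabla\psi|\le1$, and the Hessian has eigenvalues $8\delta,8\delta,-80\delta$. So $\psi$ is a supersolution for both choices of $\Phi$. It is nonnegative, and at least $\delta$ on the spherical boundary. Comparison in the part of the box inside the half-ball gives $u(x)\le40\delta\,h(x)$, which proves (4.4).

Consequently, away from $o_{v_0}$, $u$ is a solution up to the walls in straight pipes, in the last cube of each stub, and next to the middle of each vertical face of a plug.

3\. *Upper and lower bounds.* For an active vertex $x$, let $m(x)$ be the value of $u$ at a fixed vertex of $J_x$ other than $o_x$. The junctions have finitely many shapes, so Harnack's inequality gives

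$$u\ge m(x)/C_1 \tag{4.5}$$

at all points of the plugs of $J_x$ that are at distance at least $1$ from $\partial\Omega$.

We also claim that, for some $\vartheta<1$,

$$u\le C_2\,\vartheta^{\,\ell}\,m(x) \tag{4.6}$$

in every cube lying $\ell$ or more steps beyond $J_x$ in the rooted tree $\Omega$, for $\ell\ge20$.

Take a cross-section $\Sigma$ ten steps along the segment that leaves $J_x$ towards this cube, and let $U$ be the part of $\Omega$ beyond $\Sigma$. By (E3) and (E1), $\sup_\Sigma u\le Cm(x)$. The function $(u-\sup_\Sigma u)^+1_U$ is a bounded subsolution vanishing outside a slab, so $u\le Cm(x)$ in $U$.

Every ball of radius $5$ lies at least half outside $N$. For $y\in U$, apply (E2) to the restriction of $u$ to the component of $\Omega\cap B(y,20)$ containing $y$, extended by zero. This component meets at most a fixed number $n_0$ of cubes. Hence the supremum of $u$ beyond a given depth in $U$ falls by the factor $\theta$ every $n_0$ steps. This proves (4.6).

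The constants $C_1,C_2,\vartheta$ do not depend on the lengths of the segments.

4\. *Choice of lengths.* We want every stub, with last cube $Z$ and with $x$ controlling the valve at its end, to satisfy

$$\sup_Zu\le m(x)/C_1. \tag{4.7}$$

Give all segments of test and exit edges lengths between $L$ and $2L$. By Lemma 3.2, the last cube of a stub on such an edge lies at least $L-3$ steps beyond the junction of its controller. Thus (4.6) gives (4.7) once $L$ is large. Fix such an $L$.

A stub on the bypass of $v$ is controlled by $v^0$, and the test edge of $v$ is then open. Its length is bounded in terms of $L$, so Harnack's inequality gives $m(v^0)\ge c(L)m(v)$. The constant $c(L)>0$ does not depend on the lengths of the bypasses. Make the segments of the bypasses so long that (4.6), applied at $v$, gives $\sup_Zu\le c(L)m(v)/C_1$. Now (4.7) holds for every stub.

5\. *Verification.* Let $F(x)<H(x)$. We show that $F$ is a supersolution near $x$.

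Suppose first that $x\notin\overline\Omega$. Then $F=-u(\cdot-a)$ near $x$. This is a supersolution unless $x-a\in\operatorname{supp}g$ and $u(x-a)=g(x-a)$. In that case $x\notin N$, and so $F(x)=H(x)$, contrary to assumption.

Suppose next that $x\in\Omega$. By (3.5), $F=u$ and $H=H_0$ near $x$. The functions $h$ and $H_0$ agree on $\Omega$ except in the last cubes of stubs, where (4.4) holds. Hence $u(x)<h(x)$, and $u$ is a supersolution near $x$.

Suppose finally that $x\in\partial\Omega$. Then $u(x)=u(x-a)=0$, so $H_0(x)>0$ and $x$ lies on the open end face of a stub. Choose coordinates in which that face lies in $\{x_1=0\}$ and the last cube is $Z=(0,1)\times(-\frac12,\frac12)^2$. The valve is closed. Therefore the translate by $a$ of one of its plugs, namely

$$(-5,0)\times(-\tfrac52,\tfrac52)^2,$$

lies in $\Omega+a$. Write $\bar y$ for the reflection of $y$ in $\{x_1=0\}$ and put $w(y)=u(\bar y-a)$ for $y\in Z$.

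By step 2, both $u$ and $w$ are solutions in $Z$. On five faces of $Z$ we have $u=0\le w$. On the face $x_1=1$ we have $u\le w$ by (4.5) and (4.7). Thus $u\le w$ in $Z$. Both functions vanish on $x_1=0$, so their odd extensions $\tilde u,\tilde w$ are solutions. On the doubled cube,

$$F=\min(\tilde u,\tilde w), \tag{4.8}$$

which is a supersolution.

It remains to show that $F$ is a subsolution in $\{F>G\}$. We have

$$-F(\cdot+a)=u-u(\cdot+a)\qquad\&\qquad -G(\cdot+a)=H_0-g(\cdot+a).$$

The preceding argument therefore applies with $-a$ in place of $a$, using the other plug of each valve. Hence $F$ is taut. By Lemma 2.1 it is the value of the game or the least-area function, according to the choice of $\Phi$.

6\. *Reading the answer.* For a node $v\ne v_0$ we have $o_v-a\notin N$. Thus $G(o_v)=0$ and $F(o_v)=u(o_v)$, which is positive if $v$ is visited and zero otherwise. Move $o_{(0,0,q_*)}$ to the origin and divide space and values by $P$. Lemma 3.1 now gives (4.1).

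7\. *The converse.* Let $G,H$ be elementary, and let $P_t$ be the transition operator of the absorbed process. Define

$$V_0=G,\qquad V_{j+1}=\max\big(G,\min(H,P_tV_j)\big).$$

Then $V_n$ is the value of the game played at times $0,t,\dots,nt$. Let either player use the optimal discrete rule, stopping at $nt$ at the latest, and round the opponent's time upwards, as in [10]. This gives

$$|V(p)-V_n(p)|\le \ell\,\mathsf E_p\max_{j<n}\operatorname*{osc}_{[jt,(j+1)t]}X+\|H-G\|_\infty\,\mathsf P_p(\zeta>nt),$$

where $\ell$ is a Lipschitz constant of the obstacles and $\zeta$ is the absorption time. The right-hand side can be made effectively as small as we wish. The number $V_n(p)$ is obtained by finitely many integrations against an explicit Feller kernel. So $V(p)$ is computable to any accuracy, uniformly in rational $p$, and $\{k:V(k,0,0)>G(k,0,0)\}$ is recursively enumerable. $\square$

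**Corollary 4.2.** *There is a single pair of elementary obstacles for which no algorithm decides, from $k\in\mathbb N$, whether the maximiser can optimally stop at $(k,0,0)$. For the same pair, no algorithm decides whether the least-area graph touches the lower obstacle there.*

**Proof.** Take $\mathbb N\setminus\mathcal S$ recursively enumerable but not recursive. $\square$

**Remark 4.3.** In this game the nonzero gaps $(V-G)(k,0,0)$ admit no positive computable lower bound as a function of $k$. Otherwise step 7 would decide (1.2). Thus the precision needed to locate the stopping set cannot be specified in advance.

## 5. Rare jumps

On the line, jumps let signals pass one another, and memory can be stored in their amplitudes. We use two familiar ideas: simulation of machines by piecewise linear networks (compare [18]) and removal of negation by doubling the variables (compare [9]).

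**Theorem 5.1.** *There are a probability law $\nu$ on a finite set of integers, periodic rational piecewise linear continuous functions $G_0\le H_0$ on $\mathbb R$, a bounded interval $I$ and a rational point $p$ with the following property. Let $X$ be standard Brownian motion plus an independent compound Poisson process with jump law $\nu$ and any rate $\beta\in(0,1]$. Then no algorithm decides (1.2) from rational piecewise linear continuous obstacles $G\le H$ that agree with $G_0,H_0$ outside $I$.*

**Proof.** 1. *A recursion.* Fix a counter machine whose halting problem is undecidable [13]. An instruction halts, or increments a counter, or branches on whether a counter is zero and decrements it if not. Introduce a variable for each counter and an indicator $q_i$ for each instruction. For each branching instruction $i$, with counter $c$, add variables $z_i,t_i$ updated by

$$z_i'=(q_i-c)^+,\qquad t_i'=q_i.$$

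Let $q_j'$ be the sum of $q_i$ over increments leading to $j$, of $z_i$ over zero branches leading to $j$, and of $t_i-z_i$ over nonzero branches leading to $j$. To each counter add the $q_i$ of its increments, and subtract the $t_i-z_i$ of its branching instructions.

These updates perform an increment in one step and a branch in two. All variables remain nonnegative, so the evolution has the form

$$x^{n+1}=(Mx^n)^+,\qquad x^n\in\mathbb N^m, \tag{5.1}$$

for a fixed integer matrix $M$. Let coordinate $1$ indicate the halting instruction. It is undecidable from $x^0$ whether $x_1^n>0$ for some $n$.

2\. *The process.* Consider cells $(n,\alpha)$ with $n\in\mathbb Z$ and $\alpha\in\{0,\pm1,\dots,\pm m\}$. From $(n,\pm i)$ draw arrows to $(n-1,\pm j)$ with weight $M_{ij}^+$ and to $(n-1,\mp j)$ with weight $M_{ij}^-$. From $(n,0)$ draw arrows of weight $1$ to $(n+1,0)$ and $(n,1)$.

Number the types $(n\bmod2,\alpha)$ from $1$ to $r$. Every arrow joins different types. Put $P=3^{r+1}$, and identify a cell $(n,\alpha)$ of type $k$ with the open unit interval starting at $\lfloor n/2\rfloor P+3^k$. For each arrow, counted modulo $n\mapsto n+2$, let $X$ jump by its displacement at rate $\eta$ times its weight. Choose $\eta$ so that the total rate is $\beta$. This defines $\nu$ independently of $\beta$.

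If $k\ne k'$ and $3^{k'}-3^k\equiv3^{l'}-3^l\pmod P$, then $l=k$ and $l'=k'$. Hence a jump from a cell lands in a cell only when it follows an arrow.

3\. *The obstacles.* In the coordinate $y\in[0,1]$ of a cell let $\Lambda(y)=\min(y,1-y)$. Put $(G_0,H_0)=(0,\Lambda)$ on cells with $\alpha\ge0$ and $(G_0,H_0)=(-\Lambda,0)$ on the other cells. Outside the cells put $G_0=H_0=0$. Given $x^0$, change the obstacles only on the cells $(0,\pm i)$, to

$$G=H=\pm\varepsilon x_i^0\Lambda,\qquad \varepsilon=1/(1+\|x^0\|_\infty).$$

4\. *The value.* Let $Rf$ solve $\frac12(Rf)''-\beta Rf=-f$ on $[0,1]$ with zero boundary values. The operator $R$ preserves strict positivity on $(0,1)$, and $R\Lambda\le\frac12y(1-y)\le\frac12\Lambda$. Define $F$ on the cells by

$$F_{(n,\pm i)}=\pm\varepsilon x_i^n(\eta R)^n\Lambda\quad(n\ge0),\qquad F_{(n,0)}=\sum_{k\ge0}(\eta R)^{k+1}F_{(n+k,1)}\quad(n\in\mathbb Z), \tag{5.2}$$

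and let $F=0$ elsewhere. Since $\eta\le1$ and $\eta\sum_j|M_{ij}|\le1$, we have $|F|\le\Lambda$ on each cell. Thus $G\le F\le H$.

Let $\mathbb L_X$ be the generator of $X$. On a cell $(n,\pm i)$ with $n\ge1$,

$$\mathbb L_XF=\pm\varepsilon\eta^n\big[(Mx^{n-1})_i-x_i^n\big]R^{n-1}\Lambda. \tag{5.3}$$

By (5.1) the bracket is nonpositive, and it vanishes unless $F=0$ on the cell. On the remaining cells where $G<H$ we have $\mathbb L_XF=0$. Therefore $\mathbb L_XF\le0$ in $\{F<H\}$ and $\mathbb L_XF\ge0$ in $\{F>G\}$.

The process leaves the union of the cells almost surely, so Itô's formula and (2.1) give $F=V$. Let $p$ be the midpoint of $(0,0)$. By (5.2), $V(p)=0=G(p)$ if and only if the machine never halts. $\square$

**Remark 5.2.** The obstacles above meet on a periodic set. For $\beta=0$ the game from $p$ therefore takes place in a bounded interval, and the shortest path of [16] decides (1.2). Decidability is lost as soon as the rate becomes positive.

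## 6. One player

The preceding constructions use both obstacles to stop signals. With only one obstacle we need amplitudes to balance exactly at every step, and we obtain this balance from symmetries of a graph.

Let $X$ be the simple random walk on $\mathbb Z^3$, with transition operator $\Pi$, and fix a rational $\rho\in(0,1)$. For bounded $G$, the value $\hat V(x)=\sup_\tau\mathsf E_x\rho^\tau G(X_\tau)$ is the unique bounded solution of $\hat V=\max(G,\rho\Pi\hat V)$.

**Theorem 6.1.** *There are rational-valued functions $G_0,G_1$ on $\mathbb Z^3$ with the following properties. The first is periodic in three directions. The second is periodic along the $x_2$-axis and supported within a bounded distance of it. No algorithm decides, from a finitely supported rational-valued $G_2$, whether $\hat V(0)=G(0)$ for $G=G_0+G_1+G_2$.*

**Proof.** 1. *Reduction.* Let $N\subset\mathbb Z^3$ be triply periodic, let $T\subseteq N$, and let $|\gamma|\le1/2$ on $N^c$. The bounded solution of $U=\rho\Pi U+1_{N^c}$ is periodic and rational. Put $G=U-1_{N\setminus T}+\gamma1_{N^c}$. Substitution shows that $\hat V=U+w$, where $w$ is the unique bounded solution of

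$$w=\gamma\ \text{ on }N^c,\qquad w=\rho\Pi w\ \text{ on }N\setminus T,\qquad w=(\rho\Pi w)^+\ \text{ on }T. \tag{6.1}$$

On $T$, stopping is optimal exactly where $w=0$.

2\. *The network.* Fix a cellular automaton

$$c(n+1,i)=f\big(c(n,i),c(n,i+1)\big),\qquad f(0,0)=0,$$

for which it is undecidable whether a finitely supported initial configuration produces a halting symbol at some time $n\ge1$. One is obtained from the usual simulation of a Turing machine [19] by shifting and grouping cells in pairs. By adding symbols, take its alphabet to be the group $\Sigma=(\mathbb Z/2\mathbb Z)^s$.

A *hub* consists of two complete binary trees, for entry and exit, with a common root called its *centre*. The leaves of each tree are labelled by the binary strings in $\{0,\dots,7\}\times\Sigma^2$. Each leaf is joined by a *leg* to a further vertex, its *port*. For $(n,i)\in\mathbb Z^2$ and $a,b\in\Sigma$, take hubs $W^\pm(n,i,a)$ of level $2n$ and name $(a,0)$, and hubs $A^\pm(n,i,a,b)$ of level $2n+1$ and name $(a,b)$. Introduce the following links:

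- links numbered $0,1$ from $W^\pm(n,i,a)$ to $A^\pm(n,i,a,b)$;
- links numbered $2,3$ from $W^\pm(n,i+1,b)$ to $A^\pm(n,i,a,b)$;
- links numbered $4,5,6$ from every $W^\mp(n,i,a')$ to every $A^\pm(n,i,a,b)$;
- a link numbered $7$ from $A^\pm(n,i,a,b)$ to $W^\pm(n+1,i,f(a,b))$, present for the minus sign only when $a=b=0$.

A link identifies an exit port with an entry port. At each end it uses the leaf labelled by its number and the name of the other hub. Unused ports are deleted. The links numbered $7$ with the plus sign are called *gates*. Add a connected periodic graph with degrees at most three, the *detector*, adjacent exactly to those gates for which $f(a,b)$ is a halting symbol.

By Lemma 3.3, a subdivision of this graph is an induced subgraph of $\mathbb Z^3$, with $i$ running along the $x_2$-axis and the origin in the detector. We can give all tree edges one fixed length and all legs one arbitrarily large even length $\ell$. Let $N$ consist of this graph and well separated periodic copies in the third direction. On those copies $w$ will vanish.

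Let $T$ consist of the gates, the detectors, and the surviving entry ports of level $0$ in the original copy. Each centre or port has a neighbour in direction $e_2$ that is adjacent to no other site of $N$. Put $\gamma=-1/2$ at these neighbours of the surviving entry ports of level $0$. Put $\gamma=1/8$ next to the centre of each $W^+(0,i,c(0,i))$ and $\gamma=-1/8$ next to the centre of each $W^-(0,i,0)$. Elsewhere put $\gamma=0$. The gain has the required form.

3\. *Exact symmetry.* Call the hubs $W^+(n,i,c(n,i))$ and $A^+(n,i,c(n,i),c(n,i+1))$, and the gates of the latter, *active*. Let $N_c$ consist of the levels $\ge0$, with the detector, the inactive gates and the entry ports of level $0$ deleted. Let $w^0$ be the bounded solution of $w^0=\rho\Pi w^0$ on $N_c$, with $w^0=0$ on $N\setminus N_c$ and $w^0=\gamma$ on $N^c$.

For each $(n,i)$, translate the names of the plus hubs so that the active hubs receive the name $(0,0)$. Translate the leaf labels correspondingly, separately for each link number. Adding a fixed binary string is an automorphism of a binary tree. We thus obtain an isomorphism, preserving the sources, from $N_c$ to the graph $N_0$ of the blank configuration.

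The problem on $N_0$ is invariant under $i\mapsto i+1$ and changes sign when plus and minus are exchanged. Hence all active centres of level $2n$ have one value $m_n$, and the centres of $W^-(n,i,0)$ have the value exactly $-m_n$.

4\. *Estimates.* Give a walk of length $k$ in $N_c$ the weight $(\rho/6)^k$. Degrees are at most three, so the walks of length $k$ from any site have total weight at most $2^{-k}$. Let $\alpha$ be the weight of the walks from a centre that first reach a port at a specified one. Let $\alpha'$ be the weight of the walks from a port to the centre of an adjacent hub that avoid ports and centres in between. By symmetry, neither depends on the hub or the port.

Express $w^0(y)$, for a centre $y$ of level $j+1$, as a sum over walks stopped at the centres of level $j$. Walks visiting only one port contribute the same coefficient $\kappa$ for every link into $y$, where $\alpha\alpha'\le\kappa\le2\alpha\alpha'$. Every other walk has a part of length at least $2\ell$ between its first and last port. Therefore

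$$\Big|w^0(y)-\kappa\sum_{x\to y}w^0(x)\Big|\le C4^{-\ell}\kappa\,\sup_x|w^0(x)|, \tag{6.2}$$

where the sum is over links and $x$ ranges over the centres of level $j$. Note that $\kappa\to0$ as $\ell\to\infty$.

Fix a small $\eta>0$ and then take $\ell$ large. We show by induction that $m_n>0$, and that all other centres of level $2n$, apart from those of $W^-(n,i,0)$, have values of modulus at most $\eta m_n$. This holds for $n=0$ because distinct centres are at least $2\ell$ steps apart. If it holds for $n$, then (6.2) gives the value

$$\kappa m_n\big(2k-3+O(\eta+4^{-\ell})\big) \tag{6.3}$$

at the centre of $A^+(n,i,a,b)$, where $k$ is the number of true equalities among $a=c(n,i)$ and $b=c(n,i+1)$. Applying (6.2) again gives $m_{n+1}\ge\kappa^2m_n/2$. The remaining centres of level $2n+2$ have no incoming link, so their values are $O(4^{-\ell})\kappa^2m_n$. This closes the induction.

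Consider the gate between hubs $A$ and $W$, and write $w^0(A),w^0(W)$ for the values at their centres. If the gate is active, its value is $w^0(A)+w^0(W)$ times a factor between $\alpha'$ and $2\alpha'$. This is positive by (6.3). If it is inactive, then at the gate

$$\rho\Pi w^0=\alpha'\big(w^0(A)+w^0(W)\big)+O(4^{-\ell})\,\alpha'\kappa m_n<0.$$

The error term comes from a possible active gate on the entry tree of $W$, and the sign follows from (6.3) with $k\le1$. At the entry ports of level $0$ we also have $\Pi w^0<0$, since $|w^0|\le1/8$ on $N_c$. Thus $w^0$ solves (6.1) with the detector held at zero, and it is positive at exactly the active gates.

5\. *The detector.* If no halting symbol appears, then all gates adjacent to the detector have value zero. So $w=w^0$ and $w(0)=0$.

Conversely, suppose that $w(0)=0$. All neighbours of detector sites have nonnegative values. By connectedness, $w$ vanishes on the detector and on the gates adjacent to it. Uniqueness gives $w=w^0$, so none of these gates is active. Hence $\hat V(0)=G(0)$ if and only if no halting symbol appears. $\square$

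**Remark 6.2.** We have not settled games for planar Brownian motion, nor the one-player problem for Brownian motion in dimension two or more. Lemma 3.3 needs three dimensions, and the symmetries in the last proof rely on wires that are one site wide. Theorem 5.1 concerns a particular jump law and makes no assertion about stable processes, for example.
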